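# A short derivation of the efficient score in a semiparametric two-component mixture model with one parametric component

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ma and Yao (2015) found the efficient score for a mixture of a parametric density and an unknown symmetric density. Their proof characterizes the nuisance tangent space and its orthogonal complement, and then checks a candidate formula in six calculations. We show that the efficient score satisfies two linear equations linking its values at a point and at the mirror image of that point. Adding the equations gives the formula. The argument needs only that the ordinary score exists and has mean zero and finite variance, and it allows the densities to vanish. We also prove their two asymptotic normality theorems by a single argument. This part concerns consistent roots and uses domination and moment conditions that make explicit the steps taken for granted in the original proofs.

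**Keywords and phrases:** Efficient score, estimating equations, mixture models, nuisance tangent space, symmetry.

## 1. Introduction

Two-component mixtures describe data in which a well understood population is mixed with a poorly understood one, as happens in multiple testing and in contamination problems. A semiparametric model for such data has the probability density function (pdf)

$$g(x;\boldsymbol\beta,\eta)=(1-p)f(x;\boldsymbol\alpha)+p\,\eta(x-\mu), \tag{1.1}$$

where $0<p<1$, the pdf $f$ is known up to $\boldsymbol\alpha$, and $\eta$ is an unknown pdf symmetric about zero. The goal is to estimate $\boldsymbol\beta=(\mu,p,\boldsymbol\alpha^{\mathrm T})^{\mathrm T}$ from independent observations $X_1,\dots,X_n$.

For known $f$, Bordes et al. (2006) studied identifiability and proposed a symmetrization estimator, and Bordes and Vandekerkhove (2010) obtained an asymptotically normal estimator. In the same setting, Sugakova (2010) and Maiboroda and Sugakova (2011) used the symmetry to build unbiased estimating equations. Xiang et al. (2019) survey this literature.

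Ma and Yao (2015) allowed $\boldsymbol\alpha$ to be unknown and proved three theorems. The first two give the limit distribution of estimators based on a working model for $\eta$. The third gives the efficient score, and hence the information bound for the whole model. It carries most of the mathematical work of their article and is our main subject.

Our proof of that theorem rests on one observation. The efficient score is the residual of a Hilbert space projection, so its existence is known in advance. It therefore suffices to find necessary conditions that determine it. Symmetry supplies two such conditions, and their sum is the desired formula. No candidate has to be verified, and all coordinates of $\boldsymbol\beta$ are treated together.

We number the theorems as Ma and Yao do. Section 2 treats the working model estimators, and Section 3, which does not depend on Theorems 1 and 2, treats the efficient score. Section 4 compares the argument with earlier work, and Section 5 contains a brief discussion. Conditions and proofs are in the Appendix, where A.3 is the complete proof of the main theorem.

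## 2. Semiparametric estimators and properties

### 2.1. A fixed working model

For any function $u$, write

$$\bar u(x)=u(2\mu-x).$$

We call $u$ *even* if $\bar u=u$ and *odd* if $\bar u=-u$. Integrals are over $\mathbb R$ with respect to Lebesgue measure, so $\int\bar u=\int u$. Expectations are under the true pdf $g$, and the true $\boldsymbol\beta$ is interior to the parameter set. The function $\eta_\mu(x)=\eta(x-\mu)$ is even, and therefore

$$g-\bar g=(1-p)(f-\bar f). \tag{2.1}$$

Choose a symmetric working pdf $\eta^*$, and put $g^*(x)=g(x;\boldsymbol\beta,\eta^*)$ and $\mathbf f'_\alpha=\partial f/\partial\boldsymbol\alpha$. The estimating function of Ma and Yao is $\mathbf h^*=\mathbf a^*-\mathbf r^*$, where

$$\mathbf a^*(x;\boldsymbol\beta)=\frac1{g^*+\bar g^*}\begin{pmatrix}\eta^{*\prime}(x-\mu)\\ f-\bar f\\ \mathbf f'_\alpha-\bar{\mathbf f}'_\alpha\end{pmatrix},\qquad \mathbf r^*(\boldsymbol\beta)=\frac{1-p}2\int\mathbf a^*(f-\bar f). \tag{2.2}$$

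We set $\mathbf a^*=\mathbf 0$ where the denominator vanishes. Since $\mathbf a^*$ is odd, (2.1) gives

$$E\mathbf a^*=\tfrac12\int\mathbf a^*(g-\bar g)=\mathbf r^* \tag{2.3}$$

at the true $\boldsymbol\beta$, whenever the expectation exists. Thus $\mathbf h^*$ has mean zero whichever working pdf is chosen. Let

$$\mathbf A=E(\partial\mathbf h^*/\partial\boldsymbol\beta^{\mathrm T}),\qquad \mathbf B=E(\mathbf h^*\mathbf h^{*\mathrm T}).$$

**Theorem 1.** *Assume C1–C4 of Appendix A.1, with $\eta^*$ not necessarily equal to $\eta$. With probability tending to one, the equation $\sum_{i=1}^n\mathbf h^*(X_i;\mathbf b)=\mathbf 0$ has a root within $n^{-1/4}$ of $\boldsymbol\beta$. Every consistent sequence of roots $\widehat{\boldsymbol\beta}$ satisfies*

$$\sqrt n(\widehat{\boldsymbol\beta}-\boldsymbol\beta)\to N\{\mathbf 0,\mathbf A^{-1}\mathbf B(\mathbf A^{-1})^{\mathrm T}\}\quad\text{in distribution.}$$

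**Remark 1.** Ma and Yao list only C1–C3. Their proof replaces the sample Jacobian at a point between $\boldsymbol\beta$ and $\widehat{\boldsymbol\beta}$ by $\mathbf A+o_p(1)$. Consistency of the root and domination of the derivative (C4) are the customary grounds for this linearization, and we state them explicitly. We do not prove the theorem from C1–C3 alone. For arbitrary roots it is false, as the next example shows.

**Example 1.** Let $f$ be a known smooth pdf that is symmetric about zero, vanishes exactly on $[-1,1]$, and is proportional to $x^{-2}$ for $|x|\ge2$. Let $\eta=\eta^*$ be smooth with support $[-1,1]$, and let $\mu=3$. The parameters are identifiable and C1–C4 hold (Appendix A.5). At any trial value $\mathbf b=(0,\tilde p)^{\mathrm T}$, however, $f-\bar f\equiv0$, and $\eta^{*\prime}(X_i)=0$ almost surely. Every such $\mathbf b$ is therefore a root.

### 2.2. Extension

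Now let the working pdf be $\eta^*(t;\boldsymbol\gamma)$, and let $\widehat{\boldsymbol\gamma}(\mathbf b)$ estimate $\boldsymbol\gamma$ at the trial value $\mathbf b$. In Theorem 2 of Ma and Yao, $\gamma$ is the standard deviation of $\eta$. Solving their joint equations amounts to using

$$\widehat\gamma^{\,2}(\boldsymbol\beta)=\frac1p\Big\{\frac1n\sum_{i=1}^nX_i^2-(1-p)m(\boldsymbol\alpha)\Big\}-\mu^2,\qquad m(\boldsymbol\alpha)=\int x^2f(x;\boldsymbol\alpha)\,dx. \tag{2.4}$$

**Theorem 2.** *Under C1–C5 of Appendix A.1, both conclusions of Theorem 1 hold for the equation $\sum_{i=1}^n\mathbf h^*\{X_i;\mathbf b,\widehat{\boldsymbol\gamma}(\mathbf b)\}=\mathbf 0$, with $\mathbf A$ and $\mathbf B$ computed at $(\boldsymbol\beta,\boldsymbol\gamma)$. The estimator (2.4) satisfies C5 if $EX^4<\infty$ and $m$ is differentiable near the true $\boldsymbol\alpha$.*

The last two requirements are also implicit in the original proof, which uses the variance and the derivative of the estimating function for $\gamma$.

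## 3. Semiparametric efficient score

We recall the standard definitions (van der Vaart, 1998, Chapter 25). The score for $\boldsymbol\beta$ is $\mathbf S_{\boldsymbol\beta}=\mathbf v/g$, where

$$\mathbf v=\frac{\partial g}{\partial\boldsymbol\beta}=\begin{pmatrix}-p\,\eta'(x-\mu)\\ \eta_\mu-f\\ (1-p)\mathbf f'_\alpha\end{pmatrix}.$$

Where $g=0$ we have $\mathbf v=\mathbf 0$, because there $g$ attains its minimum as a function of $\boldsymbol\beta$.

Let $\eta_\epsilon$, for small $\epsilon\ge0$, be a path of symmetric pdfs with $\eta_0=\eta$, and let $g_\epsilon$ be the corresponding mixtures. The path has score $s\in L^2(g)$ if

$$(\sqrt{g_\epsilon}-\sqrt g)/\epsilon\to s\sqrt g/2\quad\text{in }L^2(dx)\text{ as }\epsilon\downarrow0.$$

The nuisance tangent space $\Lambda$ is the closed linear span of these scores in $L^2(g)$. The efficient score $\mathbf S_{\rm eff}$ is the coordinatewise residual of $\mathbf S_{\boldsymbol\beta}$ after orthogonal projection on $\Lambda$.

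A change in $\eta$ alters $g$ by an even function. From $\mathbf S_{\boldsymbol\beta}-\mathbf S_{\rm eff}\in\Lambda$ we will therefore obtain

$$g\,\mathbf S_{\rm eff}-\bar g\,\bar{\mathbf S}_{\rm eff}=\mathbf v-\bar{\mathbf v}. \tag{3.1}$$

Also, $\eta$ can be mixed with other symmetric pdfs. From $\mathbf S_{\rm eff}\perp\Lambda$ we will therefore obtain, for a constant vector $\mathbf k$,

$$\bar g\,\mathbf S_{\rm eff}+\bar g\,\bar{\mathbf S}_{\rm eff}=-\bar g\,\mathbf k. \tag{3.2}$$

Adding the two equations eliminates $\bar{\mathbf S}_{\rm eff}$ and gives the main theorem. Appendix A.3 has the details.

**Theorem 3.** *Suppose that $g$ is differentiable in $\boldsymbol\beta$ at the true value, and that $\mathbf S_{\boldsymbol\beta}$ has mean zero and finite variance. Then, almost surely,*

$$\begin{aligned}
S_{{\rm eff},\mu}&=-2p\,\frac{\eta'(x-\mu)-g(2\mu-x)c_\mu}{g(x)+g(2\mu-x)},\\
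S_{{\rm eff},p}&=-\frac{f(x;\boldsymbol\alpha)-f(2\mu-x;\boldsymbol\alpha)-g(2\mu-x)c_p}{g(x)+g(2\mu-x)},\\
\mathbf S_{{\rm eff},\boldsymbol\alpha}&=(1-p)\frac{\mathbf f'_\alpha(x;\boldsymbol\alpha)-\mathbf f'_\alpha(2\mu-x;\boldsymbol\alpha)-g(2\mu-x)\mathbf c_\alpha}{g(x)+g(2\mu-x)}.
\end{aligned}$$

*The constants are $\mathbf c=(c_\mu,c_p,\mathbf c_\alpha^{\mathrm T})^{\mathrm T}=E\mathbf a/Ew$, where $w=\bar g/(g+\bar g)$ and $\mathbf a=(a_\mu,a_p,\mathbf a_\alpha^{\mathrm T})^{\mathrm T}$ is the function $\mathbf a^*$ of (2.2) with $\eta^*=\eta$.*

**Remark 2.** This is the full statement of Theorem 3 of Ma and Yao. Differentiability follows from C1 and C2. Finite variance is needed to define the projection, and the mean zero property is used in their proof as well. Conditions C3–C5 play no role.

The formula is closely tied to the estimators of Section 2. By (2.3), the estimating function with $\eta^*=\eta$ equals $\mathbf h=\mathbf a-E\mathbf a$ at the true $\boldsymbol\beta$.

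**Corollary 1.** *Under the assumptions of Theorem 3, $\mathbf S_{\rm eff}=\mathbf M\mathbf h$ for a nonsingular constant matrix $\mathbf M$. Suppose also that C1–C4 hold with $\eta^*=\eta$, and that the information identity $\mathbf A=-E(\mathbf h\mathbf S_{\boldsymbol\beta}^{\mathrm T})$ holds. Then the limiting variance in Theorem 1 equals the bound $\{E(\mathbf S_{\rm eff}\mathbf S_{\rm eff}^{\mathrm T})\}^{-1}$.*

The information identity holds whenever $\int\mathbf h(x;\mathbf b)g(x;\mathbf b,\eta)\,dx=\mathbf 0$ can be differentiated under the integral sign.

## 4. Relation to existing work

The only earlier proof of Theorem 3 known to us is in Appendices A.5 and A.6 of Ma and Yao (2015). The two symmetry properties behind (3.1) and (3.2) are due to them: $gs$ is even for $s\in\Lambda$, and elements of $\Lambda^\perp$ have a constant even part. They develop these into full descriptions of $\Lambda$ and $\Lambda^\perp$. Then, for each of $\mu$, $p$ and $\boldsymbol\alpha$, they check through integral identities that the stated formula lies in $\Lambda^\perp$ and differs from the score by an element of $\Lambda$.

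Our contribution is to treat the two properties as equations and solve them. This removes all six verifications and the converse halves of both descriptions. In particular, we never need to show that every mean zero $s$ with $gs$ even can be approximated by nuisance scores. We also avoid their test function $b+\bar b-\int(b+\bar b)$, whose integral need not converge.

When $g$ itself is even, the problem becomes the classical symmetric location problem, where projection on $\Lambda$ is averaging over the reflection. See Bickel et al. (1993, Section 3.2) and the exposition of Fortunati (2026). The linear paths in our proof are a standard device of that theory.

For known $f$, identity (2.3) for general odd functions underlies the method of Maiboroda and Sugakova (2011). Sugakova (2010) found the smallest asymptotic variance within a class of unbiased estimating equations for the location. The linearization in Appendix A.2 is standard, and we claim no novelty for it. Fixed point proofs of the existence of roots appear in Aitchison and Silvey (1958) and in the review of Jacod and Sørensen (2018).

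## 5. Discussion

The derivation explains the form of the efficient score. Its denominator $g+\bar g$ arises from adding (3.1) and (3.2). The constant $\mathbf k$ appears because $\eta$ must integrate to one.

After their Theorem 3, Ma and Yao remark that using sample averages in $\mathbf c$ leads to the working model estimator with $\eta^*=\eta$ and loses efficiency. Under the conditions of Corollary 1, that estimator does attain the bound. The corollary does not address the effect of replacing $\eta$ by a nonparametric estimate.

## Appendix

### A.1. Regularity conditions

Conditions C1–C3 are those of Ma and Yao. Write $\boldsymbol\theta=(\boldsymbol\beta^{\mathrm T},\boldsymbol\gamma^{\mathrm T})^{\mathrm T}$, with $\boldsymbol\gamma$ absent in Theorem 1.

**C1.** The pdf $f$ is continuous and has two derivatives in $\boldsymbol\alpha$.

**C2.** The pdfs $\eta$ and $\eta^*$ have two derivatives in all their arguments.

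**C3.** The matrices $\mathbf A$ and $\mathbf B$ are finite and nonsingular.

**C4.** Almost surely, $\mathbf h^*(X;\cdot)$ is differentiable on a fixed ball about $\boldsymbol\theta$, and the norm of its derivative there is at most $L(X)$, where $EL(X)<\infty$.

**C5.** With probability tending to one, $\widehat{\boldsymbol\gamma}(\cdot)$ is continuous on a fixed ball about $\boldsymbol\beta$ and satisfies $\|\widehat{\boldsymbol\gamma}(\mathbf b)-\boldsymbol\gamma\|\le C_n(n^{-1/2}+\|\mathbf b-\boldsymbol\beta\|)$ there, where $C_n=O_p(1)$.

### A.2. Proof of Theorems 1 and 2

Theorem 1 is the case without $\boldsymbol\gamma$, so we prove Theorem 2. Let $\mathbf J(x)$ be the derivative of $\mathbf h^*(x;\cdot)$ at $\boldsymbol\theta$, and put

$$\rho_\delta(x)=\sup_{0<\|\mathbf u\|\le\delta}\frac{\|\mathbf h^*(x;\boldsymbol\theta+\mathbf u)-\mathbf h^*(x;\boldsymbol\theta)-\mathbf J(x)\mathbf u\|}{\|\mathbf u\|}.$$

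By C4, $\rho_\delta\le2L$ and $\rho_\delta\to0$ as $\delta\to0$, so $E\rho_\delta\to0$. Hence $E\mathbf J$ is the derivative of $E\mathbf h^*(X;\cdot)$ at $\boldsymbol\theta$. Since (2.3) holds for every nearby value of the working parameter, $E\mathbf J=(\mathbf A,\mathbf 0)$.

Define

$$\mathbf H_n(\mathbf b)=\frac1n\sum_{i=1}^n\mathbf h^*\{X_i;\mathbf b,\widehat{\boldsymbol\gamma}(\mathbf b)\},\qquad \mathbf Z_n=\frac1n\sum_{i=1}^n\mathbf h^*(X_i;\boldsymbol\theta).$$

By (2.3) and C3, $\sqrt n\,\mathbf Z_n\to N(\mathbf 0,\mathbf B)$ in distribution. The sample mean of $\mathbf J$ converges to $(\mathbf A,\mathbf 0)$. By Markov's inequality, the sample mean of $\rho_{\epsilon_n}$ is $o_p(1)$ for any $\epsilon_n\to0$. Given $\delta_n\to0$, take $\epsilon_n=(n^{-1/2}+\delta_n)^{1/2}$. Then C5 yields, uniformly over $\|\mathbf b-\boldsymbol\beta\|\le\delta_n$,

$$\mathbf H_n(\mathbf b)=\mathbf Z_n+\mathbf A(\mathbf b-\boldsymbol\beta)+o_p(1)\,(n^{-1/2}+\|\mathbf b-\boldsymbol\beta\|). \tag{A.1}$$

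By (A.1), with probability tending to one the continuous map $\mathbf b\mapsto\mathbf b-\mathbf A^{-1}\mathbf H_n(\mathbf b)$ sends the closed ball of radius $n^{-1/4}$ about $\boldsymbol\beta$ into itself. By Brouwer's theorem it then has a fixed point, which is a root.

If $\widehat{\boldsymbol\beta}$ is a consistent root, choose $\delta_n\to0$ with $P(\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|\le\delta_n)\to1$. Then (A.1) gives first $\widehat{\boldsymbol\beta}-\boldsymbol\beta=O_p(n^{-1/2})$ and next

$$\sqrt n(\widehat{\boldsymbol\beta}-\boldsymbol\beta)=-\mathbf A^{-1}\sqrt n\,\mathbf Z_n+o_p(1).$$

This proves the limit law.

Finally, (2.4) expresses $\widehat\gamma(\mathbf b)$ as a function of $(n^{-1}\sum_iX_i^2,\mathbf b)$. This function equals $\gamma>0$ at $(EX^2,\boldsymbol\beta)$ and is differentiable near that point. Since $n^{-1}\sum_iX_i^2-EX^2=O_p(n^{-1/2})$, condition C5 follows. □

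### A.3. Proof of Theorem 3

Let $S$ and $v$ be corresponding coordinates of $\mathbf S_{\rm eff}$ and $\mathbf v$, with $S=0$ where $g=0$.

*The first equation.* If a path has score $s$, the Cauchy–Schwarz inequality gives

$$\frac{g_\epsilon-g}\epsilon=\frac{\sqrt{g_\epsilon}-\sqrt g}\epsilon\,(\sqrt{g_\epsilon}+\sqrt g)\to gs\quad\text{in }L^1(dx).$$

The left side is even and has integral zero, so the same is true of $gs$. This extends to every $s\in\Lambda$, because $\int|gs|\le(Es^2)^{1/2}$. Taking $s=v/g-S$ shows that $ES=0$ and that $v-gS$ is even, which is (3.1).

*The second equation.* Let $\zeta$ be an even pdf bounded by a multiple of $g$. Replacing $\eta_\mu$ by $(1-\epsilon)\eta_\mu+\epsilon\zeta$ gives $g_\epsilon=g(1+\epsilon s)$ with $s=p(\zeta-\eta_\mu)/g$. Since $p\eta_\mu\le g$, the function $s$ is bounded, so it is the score of this path. Thus $E(Ss)=0$, that is, $\int S\zeta=\int S\eta_\mu$.

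Put $k=-2\int S\eta_\mu$ and $u=S+\bar S+k$. As $\int\bar S\zeta=\int S\zeta$, we have

$$\int u\,\zeta=0.$$

By rescaling, this holds for every even function $\zeta$ with $0\le\zeta\le g$. Because $u$ is even, we may take $\zeta=\min(g,\bar g)I(u>0)$ and $\zeta=\min(g,\bar g)I(u<0)$. Subtracting gives $\int|u|\min(g,\bar g)=0$. Hence $\bar g u=0$ almost everywhere on $\{g>0\}$, which is (3.2).

*The solution.* Add (3.1) and (3.2) to obtain

$$\mathbf S_{\rm eff}=\frac{\mathbf v-\bar{\mathbf v}-\bar g\,\mathbf k}{g+\bar g}=\mathbf K(\mathbf a-w\,\mathbf c), \tag{A.2}$$

where $\mathbf K=\operatorname{diag}\{-2p,-1,(1-p)\mathbf I\}$ and $\mathbf c=\mathbf K^{-1}\mathbf k$. The second equality holds because $\eta_\mu$ is even and $\eta'(x-\mu)$ is odd. Since $0\le w\le1$, (A.2) shows that $E\mathbf a$ exists. Also $Ew>0$, because $g$ and $\bar g$ are both positive wherever $\eta_\mu$ is. Now $E\mathbf S_{\rm eff}=\mathbf 0$ gives $\mathbf c=E\mathbf a/Ew$. □

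**Remark 3.** The same proof confirms that $\Lambda$ is the space used by Ma and Yao, namely $\Lambda_0=\{s\in L^2(g):gs\text{ is even},\ Es=0\}$. The first step gives $\Lambda\subset\Lambda_0$. Conversely, apply the argument to $s\in\Lambda_0$ in place of $v/g$. The residual is $-kw$ and has mean zero, so it vanishes and $s\in\Lambda$.

### A.4. Proof of Corollary 1

By (2.1), $w=\{1-(1-p)a_p\}/2$. Let $\mathbf e_2$ be the second coordinate vector. Centering both terms in (A.2) gives

$$\mathbf S_{\rm eff}=\mathbf K\{\mathbf h-(w-Ew)\mathbf c\}=\mathbf M\mathbf h,\qquad \mathbf M=\mathbf K\Big(\mathbf I+\frac{1-p}2\,\mathbf c\,\mathbf e_2^{\mathrm T}\Big).$$

The last factor has determinant $1+(1-p)c_p/2=1/(2Ew)>0$, so $\mathbf M$ is nonsingular. Consequently $\mathbf h\perp\Lambda$, and the information identity becomes

$$\mathbf A=-E(\mathbf h\mathbf S_{\rm eff}^{\mathrm T})=-\mathbf B\mathbf M^{\mathrm T}. \tag{A.3}$$

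Therefore $\mathbf A^{-1}\mathbf B(\mathbf A^{-1})^{\mathrm T}=(\mathbf M\mathbf B\mathbf M^{\mathrm T})^{-1}=\{E(\mathbf S_{\rm eff}\mathbf S_{\rm eff}^{\mathrm T})\}^{-1}$. □

### A.5. Details of Example 1

Another representation of $g$ with weight $\tilde p$ requires $(\tilde p-p)f+p\eta_\mu$ to be nonnegative and symmetric about some point. Nonnegativity forces $\tilde p\ge p$. If $\tilde p>p$, the zero set is $[-1,1]$, so the center must be zero, which is impossible. Thus $\tilde p=p$ and the parameters are identifiable.

Conditions C1 and C2 hold by construction. Near the true $\boldsymbol\beta$, the denominator in (2.2) is at least a positive multiple of $(1+x^2)^{-1}$. The numerators, the denominator and their derivatives in $\boldsymbol\beta$ are bounded by a multiple of the same function. Hence $\mathbf h^*$ and its derivative are bounded, which gives C4 and the information identity. The score is bounded and has mean zero.

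The function $a_\mu$ is nonzero on part of $(2,4)$ and vanishes for $x>4$. The function $a_p$ equals $1/(1-p)$ on $[5,7]$ and tends to zero as $x\to\infty$. So no nontrivial linear combination of the two is almost surely constant, and $\mathbf B$ is nonsingular. The derivation of (A.3) does not use C3, so $\mathbf A$ is nonsingular too. □
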